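# Sparsely Activated Networks Beyond Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsely activated networks are known to match dense networks on Lipschitz functions, a class on which both need size exponential in the intrinsic dimension $k$. Baykal et al. asked whether a sparse model can also express the functions of a dense model with the same number of trainable parameters. We answer this question for two-layer ReLU networks. Every such network of width $N$ is computed exactly by a sparse network of width $N+o(N)$ that activates $N^{1-1/\tilde O(\sqrt k)}$ units on an average uniform input. Geometric partitions give only $N^{1-1/k}$. We then show that every function of bounded variation (Barron) norm can be approximated to uniform error $\epsilon$ with nearly $\epsilon^{-2}$ parameters and a forward pass of $\epsilon^{-2+1/\tilde O(\sqrt k)}$ operations, routing included. Dense networks, and networks of comparable size routed by locality sensitive hashing of the input, need $\epsilon^{-2+O(1/k)}$. Our constructions use a hash function that destroys locality but respects sums and products.

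## 1 Introduction

A sparsely activated network stores many parameters and uses few of them on each input. Mixture of Experts (MoE) layers [2, 3] and hash layers [4] are the standard examples. They are deployed as replacements for dense layers, so a basic question is how much of a dense layer can be skipped without losing what it computes.

Baykal, Dikkala, Panigrahy, Rashtchian and Wang [1] formalized these architectures as the Data-Dependent Sparse Model ($\mathsf{DSM}$). For inputs on a $k$-dimensional subspace, they showed that routing by locality sensitive hashing (LSH) approximates Lipschitz functions with a very cheap forward pass. Their explanation is locality: each expert handles one small region.

On Lipschitz functions, however, dense networks are themselves no better than lookup tables of size about $\epsilon^{-k}$. The case closer to practice is a function that a moderately sized dense network already computes. The paper [1] leaves open whether a sparse model with the same number of trainable parameters can express such functions.

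Locality helps little here. If we cut the domain into $N$ regions, a typical hyperplane still crosses an $N^{-1/k}$ fraction of them. The resulting saving is a factor $N^{1/k}$, which is constant once $k$ reaches $\log N$. We show that sparse networks can do much better.

**Our Results.** Theorem 3.1 converts any dense two-layer ReLU network of width $N$ into a sparse one with no error. The sparse network keeps the original top-layer weights and adds a shared expert of width $N^{1/10}$. Under the input distribution of [1], it activates at most $2N^{1-\delta}$ units on average, where
$$\delta=\Omega\!\left(\frac{1}{\sqrt k\,\log^2 k}\right).$$
For a random bottom layer, the same bound holds on every input. The saving persists until $k$ is nearly $\log^2 N$.

Theorem 4.1 makes no assumption on the input distribution and charges for the router. It concerns ReLU networks of arbitrary width whose top weights have $\ell_1$ norm at most one. This is the class on which dense networks avoid the curse of dimensionality [9]. For any fixed $\gamma\in(0,1]$, we reach uniform error $\epsilon$ with $\epsilon^{-2-\gamma}$ parameters and $\epsilon^{-2+\Omega(\gamma\delta)}$ operations per input.

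Theorem 4.3 shows that locality cannot achieve this. At that size, LSH models need $\epsilon^{-2+O(1/k)}$ active bits, whatever experts they place in the buckets. For large $k$, routing by proximity is therefore polynomially suboptimal, even though all the targets are 1-Lipschitz.

**Related Work.** Later approximation results for MoE models also assign experts to local regions [5, 6]. Awasthi et al. [8] study the learning of networks that are promised to be sparse. Boix-Adsera [7] finds empirically that trained dense layers are well approximated by a shared expert plus sparse single-neuron experts, which is the architecture that appears in our proof. He proves approximation results for linear and certain polynomial targets on dictionary-sparse data, and an obstruction for high-dimensional Gaussian data.

For arbitrary ReLU layers, the best published bound we know comes from computational geometry. Evaluating the layer is a halfspace range searching problem (see [14] for a use of this connection). Partition trees solve it with linear storage and $O(N^{1-1/k})$ operations [11]. Without subtraction, the exponent $1-\Theta(1/k)$ is optimal at linear storage [12, 13]. For the class in Theorem 4.1, the optimal dense width is about $\epsilon^{-2+6/(k+3)}$ [10], so partition trees again give $\epsilon^{-2+\Theta(1/k)}$.

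Our proof builds on two earlier ideas. Alman and Williams [15] wrote the Walsh–Hadamard matrix as low rank plus sparse by interpolating a polynomial on the typical values of a Boolean inner product. Number fields of bounded root discriminant [16] have been used in coding theory and in lattice cryptography [17, 18]. Recently Saha, Xu and Ye [19] used them to pack many Boolean coordinates into a few integers, in order to prove hardness results. We use such fields in the opposite direction, to unpack each real coordinate into many small ones.

## 2 Preliminaries

As in [1], the inputs lie in a bounded part of a known $k$-dimensional subspace of $\mathbb R^d$, with $k\ge2$. After a linear map, which costs $O(dk)$ operations, they lie in the unit ball $\mathbb B\subset\mathbb R^k$. We set $m=k+1$. We write $\circ$ for the entry-wise product and $\|\cdot\|$ for the Euclidean norm. An operation is an arithmetic step, a comparison, or a memory access.

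### 2.1 Dense and Sparse Models

A *neuron* is an affine function $\ell(x)=\langle w,x\rangle+b$ with $\|w\|=1$ and $|b|\le1$. A dense network of width $N$ computes
$$f(x)=\sum_{i=1}^N a_i\,\mathrm{ReLU}(\ell_i(x)),\qquad a_i\in\mathbb R^{d'}.$$
The normalization is harmless. Scales can be moved into $a_i$, a unit whose hyperplane misses $\mathbb B$ is affine there, and our shared expert contains all affine functions. We let $\mathcal F_k$ be the uniform closure of the scalar networks, of any width, with $\sum_i|a_i|\le1$.

A $\mathsf{DSM}$ network [1] of width $t$ computes $g(x)=A\,(\mathsf{mask}(x)\circ\phi(x))$. Here $\phi(x)\in\mathbb R^t$ is a feature vector, $\mathsf{mask}(x)\in\{0,1\}^t$ selects the active units, and $A$ is the trainable top layer.

### 2.2 Arithmetic Hashing

By the Golod–Shafarevich theorem [16], some real quadratic field has an infinite, everywhere unramified Galois 2-extension. Its subextensions are totally real and have the same root discriminant. Hence there is an absolute constant $D_0$ such that, for each $n=2,4,8,\dots$, some totally real number field of degree $n$ has discriminant $D_0^n$.

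The $n$ real embeddings map the ring of integers of this field to a lattice $\Lambda\subset\mathbb R^n$. We use only three standard properties of this lattice.

- **(L1)** If $u,v\in\Lambda$, then $u\circ v\in\Lambda$.
- **(L2)** Every nonzero $v\in\Lambda$ has $\prod_j|v_j|\ge1$. In particular, $\|v\|\ge\sqrt n$ and $v_1\ne0$.
- **(L3)** Every nonzero $\xi$ in the dual lattice $\Lambda^*$ has $\prod_j|\xi_j|\ge D_0^{-n}$.

The last property holds because $\Lambda^*$ is the image of the inverse different, a fractional ideal of norm $D_0^{-n}$.

Throughout, $n\ge4$ is a power of two with $2^n\ge4m$. For a large absolute constant $C_0$, we set
$$Q=64D_0,\qquad \eta=19Q^2m\,2^{-n/2},\qquad M=\exp\!\big(C_0\,n\sqrt k\log^2k\big).$$

**Lemma 2.1.** *There is a map $h:[-1,1]\to\Lambda$, depending only on the nearest multiple of $2^{-n}$, such that $|h(u)_1-u|\le4Q\,2^{-n}$ and $\|h(u)\|_\infty\le3Q$ for all $u$.*

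The *arithmetic hash* of $x\in\mathbb B$ is $X(x)=(h(x_1),\dots,h(x_k),h(1))\in\Lambda^m$. It takes at most $2^{(n+2)k}$ values. By (L2), distinct hash values are at distance at least $\sqrt n$, however close the inputs are.

Each neuron $i$ will receive a *key* $W_i=(W_{i,1},\dots,W_{i,m})\in\Lambda^m$. Its *score* on $x$, and the normalized length of this score, are
$$z_i(x)=\sum_{l=1}^m W_{i,l}\circ X_l(x)\in\Lambda,\qquad \tau_i(x)=\frac{\|z_i(x)\|}{6Q^2\sqrt{mn}}.$$
We call $i$ an *outlier* at $x$ if $\tau_i(x)>49$.

## 3 Simulating Dense Layers with DSM

Our first theorem is an exact simulation. All proofs are in the appendix.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $\delta=c/(\sqrt k\log^2k)$ and suppose $N^\delta\ge Ck^2$. For any neurons $\ell_1,\dots,\ell_N$, there are maps $\phi$ and $\mathsf{mask}$ of width $t\le N+N^{1/10}$ such that:*

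1. *For every top layer $a_1,\dots,a_N\in\mathbb R^{d'}$, there is a matrix $A$ with*
$$A\,(\mathsf{mask}(x)\circ\phi(x))=\sum_i a_i\,\mathrm{ReLU}(\ell_i(x))\quad\text{for all }x\in\mathbb B.$$
2. *Every $x\in\mathbb B$ activates at most $N^{1-\delta}+\#\{i:|\ell_i(x)|\le N^{-2\delta}\}$ units.*
3. *The mask and the active features can be computed in $O(kN\log N)$ operations.*

*If the input is uniform on the intersection of a $k$-dimensional subspace with $[-1,1]^d$, then in suitable coordinates at most $2N^{1-\delta}$ units are active in expectation. If the biases are independent and uniform on $[-1,1]$, then with probability at least $0.99$ every input activates at most $2N^{1-\delta}$ units.*

As in a standard MoE layer, this router scores every expert. The forward pass costs $O(dk+kN\log N+d'N^{1-\delta})$ on average, while the dense top layer alone costs $d'N$. Routing is thus a lower-order term for wide outputs, such as $d'=\Theta(N)$ in a transformer block.

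The idea is that one inner product with $n$ bits of precision becomes $n$ inner products of constant precision. The first coordinate of the score approximates the pre-activation $\ell_i(x)$. Each coordinate is a sum of $m$ terms, and for random keys these terms mostly cancel, leaving a value of size about $\sqrt k$.

**Lemma 3.2.** *For any $N\ge M$ neurons there are keys with $\|W_i\|\le7Q\sqrt{mn}$ such that, for every $x\in\mathbb B$:*

1. *$|z_i(x)_1-\ell_i(x)|\le\eta$ for all $i$.*
2. *$\sum_i e^{n\tau_i(x)}\le Ne^{4n}$. In particular, there are at most $Ne^{-45n}$ outliers.*

Typical scores are therefore well-separated points in a small ball. Any function on such points, including the sign of the first coordinate, agrees with a polynomial of degree $\tilde O(n\sqrt k)$.

**Lemma 3.3.** *There are a polynomial $P$ on $\mathbb R^n$ and at most $M$ shared features $\mathbb B\to[-1,1]$, depending only on $k$ and $n$. The features include $1,x_1,\dots,x_k$ and can be computed in $O(M)$ operations. For every neuron and every key with $\|W_i\|\le7Q\sqrt{mn}$:*

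1. *$P(z_i(x))=\mathbf 1[z_i(x)_1>0]$ unless $i$ is an outlier at $x$.*
2. *$P(z_i(x))\,\ell_i(x)$ is a linear combination of the shared features, with coefficients of total absolute value at most $M$.*
3. *$P(z_i(x))$ can be computed in $O(kn)$ operations using one common table of size $O(M)$.*

Together, the two lemmas split each ReLU into three parts:
$$\mathrm{ReLU}(\ell_i)=\underbrace{P(z_i)\,\ell_i}_{\text{shared}}+\underbrace{\big(\mathbf 1[(z_i)_1>0]-P(z_i)\big)\ell_i}_{\text{outlier term}}+\underbrace{\big(\mathbf 1[\ell_i>0]-\mathbf 1[(z_i)_1>0]\big)\ell_i}_{\text{boundary term}}.\tag{1}$$
The shared parts of all $N$ neurons collapse into $M$ units. The outlier term vanishes except at outliers. The boundary term vanishes unless $|\ell_i(x)|\le\eta$, so its absolute value is always at most $\eta$. A grid of the same resolution would need $2^{\Theta(nk)}$ cells, whereas $M=2^{n\tilde O(\sqrt k)}$.

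## 4 Arithmetic Hashing is More Efficient than Local Routing

We next consider approximation in the uniform norm and count the whole forward pass.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Fix $k\ge2$ and $\gamma\in(0,1]$, and let $\delta=c\gamma/(\sqrt k\log^2k)$. For all sufficiently small $\epsilon$ and every $f\in\mathcal F_k$, there is a $\mathsf{DSM}$ network $g$ with $\sup_{\mathbb B}|f-g|\le\epsilon$ that stores at most $\epsilon^{-2-\gamma}$ numbers. On every input, its forward pass takes*
$$O(dk)+\epsilon^{-2+\delta}$$
*operations, including hashing and routing. Each stored number that depends on $f$ has $\mathrm{polylog}(1/\epsilon)$ bits.*

The two correction terms in (1) need different treatment. Boundary terms are hard to locate, but they are small, so a fixed sample estimates their sum. Outlier terms can be large, so we must find all of them. This is possible because an outlier's key has correlation about $1/\sqrt k$ with a vector derived from $X(x)$. Hyperplane LSH detects such correlations, provided that we apply it after the arithmetic hash.

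**Lemma 4.2.** *For the keys of Lemma 3.2, there is a router of size $O(kMN\log N)$ that lists all outliers at any $x\in\mathbb B$ in $O\big(k^2\log^2N\cdot(M+N4^{-n})\big)$ operations.*

For the lower bound, we allow a very general model. A *scheme* stores a bit string for each target $f$. Given $x$, a fixed deterministic procedure adaptively reads some of the bits and returns $g(x)$. Its computation is unrestricted.

**Theorem 4.3.** *Fix an axis-parallel cube of side $\sigma$ inside $\mathbb B$, where $\sigma^2\ge340k\epsilon$. Suppose that a scheme approximates every $f\in\mathcal F_k$ to uniform error $\epsilon$. Suppose also that, for each $f$, at most $s$ distinct bits are read over all inputs in the cube. Then*
$$s=\Omega_k\big((\sigma^2/\epsilon)^{2k/(k+4)}\big).$$

A dense network of any depth reads all of its bits, so we may take $\sigma=2/\sqrt k$.

Now consider the Euclidean LSH model of [1], with any number of tables and at most $\epsilon^{-3}$ nonempty buckets per table. Its buckets have width $\Omega_k(\epsilon^{3/k})$. A cube of side $\Theta_k(\epsilon^{3/k})$ therefore meets only $O_k(1)$ buckets of each table. With equal-sized experts, the bits read on the whole cube are within a constant factor of the bits active on one input.

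Up to logarithmic factors, the costs of a forward pass are:
$$\textbf{Dense: }\Omega\big(\epsilon^{-2+\frac{8}{k+4}}\big)\qquad\textbf{LSH: }\Omega\big(\epsilon^{-2+\frac{20}{k+4}}\big)\qquad\textbf{Arithmetic: }O\big(\epsilon^{-2+\frac{c\gamma}{\sqrt k\log^2k}}\big).$$
For every sufficiently large $k$, the last cost is polynomially smaller than the other two. In particular, higher-degree interpolation inside LSH buckets, which was suggested in [1], cannot close the gap.

## 5 Discussion

In local models, sparsity comes from specialization: an expert is silent because the input lies outside its region. Here a unit is silent because the shared expert already reproduces it exactly. The routed units only correct the shared expert's rare mistakes. This relies on cancellation, but by Lemma 3.3 the cancelling terms have size $O(M)$, so it costs only $O(\log N)$ extra bits of precision.

**Limitations.** The constants are very large. Our exponent beats $1/k$ only for dimensions far beyond any experiment, and we do not propose the construction as a practical layer. In Theorem 3.1, an input close to many hyperplanes can activate many units, and the router takes near-linear time. Theorem 4.1 removes both drawbacks, but it is approximate and uses slightly more memory. Both results concern representation rather than training, and both treat a single hidden layer.

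## 6 Conclusion

On uniform low-dimensional inputs, a dense two-layer ReLU network is no more expressive than a polynomially sparser network of essentially the same width. The exponent of the saving decays no faster than about $1/\sqrt k$, while local routing is limited to order $1/k$.

We do not know whether $\sqrt k$ is optimal. It enters as the width of a concentration window, just as in [15]. It is also open whether the exact simulation can achieve this sparsity on every real input for every bottom layer, and whether a similar statement holds for the later layers of a deep network.

## A Proofs of the Upper and Lower Bounds

### A.1 Proof of the Exact Simulation

*Proof of Theorem 3.1.* Let $n$ be the power of two with $N^{6\delta}\le2^n<N^{12\delta}$. For large $C$, we have $n\ge4$, $2^n\ge4m$, and
$$\eta\le19Q^2mN^{-3\delta}\le N^{-2\delta}.$$
For small $c$, we have $M\le N^{12C_0c/\ln2}\le N^{1/10}$ and $\delta\le1/10$.

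Take the keys from Lemma 3.2. The shared features of Lemma 3.3 are always active. For each $i$, add one routed unit
$$\phi_i(x)=\mathrm{ReLU}(\ell_i(x))-P(z_i(x))\,\ell_i(x).$$
This unit is active when $i$ is an outlier or $|\ell_i(x)|\le\eta$. By (1), it equals zero whenever it is inactive.

Give $\phi_i$ the top weight $a_i$. Choose the weights of the shared features so that they compute $\sum_ia_iP(z_i(x))\ell_i(x)$. This proves part 1. Part 2 follows from $M+Ne^{-45n}\le N^{1-\delta}$. Each neuron takes $O(kn)$ operations, which gives part 3.

For uniform inputs, John's theorem gives coordinates in which the domain contains $\mathbb B/\sqrt k$ and is contained in $\mathbb B$. The domain then has width at least $2/\sqrt k$ in every direction. It contains the two cones from any cross-section to the extreme points in the normal direction. Its volume is therefore at least the area of that cross-section times $2/k^{3/2}$. Thus $\ell_i(x)$ has density at most $k^{3/2}/2$, and
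$$\Pr\big[|\ell_i(x)|\le N^{-2\delta}\big]\le k^{3/2}N^{-2\delta}\le N^{-\delta}.$$

For random biases, take an $N^{-2\delta}$-net of $\mathbb B$ with at most $(3N^{2\delta})^k$ points. At a net point, each neuron independently satisfies $|\ell_i|\le2N^{-2\delta}$ with probability at most $2N^{-2\delta}$. By the Chernoff bound, more than $N^{1-\delta}$ neurons do so with probability at most $2^{-N^{1-\delta}}$. Since $k\le N^{\delta/2}$, a union bound over the net fails with probability below $0.01$. Neurons are 1-Lipschitz, so the claim follows for all $x$. ∎

### A.2 Proof of the Approximation Upper Bound

*Proof of Theorem 4.1.* Here $\tilde O$ hides constants depending on $k$ and $\gamma$, and powers of $\log(1/\epsilon)$. Let $n$ be the power of two with $\epsilon^{-2\delta}\le2^n<\epsilon^{-4\delta}$. For small $c$, we have $M\le\epsilon^{-\gamma/4}$ and $\delta\le1/10$. Also $\eta^2=\tilde O(\epsilon^{2\delta})$. We make five approximations, each with error at most $\epsilon/5$.

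First, round each input coordinate toward zero to a multiple of $\epsilon/(5\sqrt k)$. Since $f$ is 1-Lipschitz, it now suffices to work on the resulting grid $\mathcal G\subset\mathbb B$.

Second, replace $f$ by a finite network whose neurons come from a fixed net of size $(1/\epsilon)^{O(k)}$. By adding a neuron with $b=-1$, whose ReLU vanishes on $\mathbb B$, we may assume $\sum_i|a_i|=1$.

Third, sample
$$N=\lceil200\,\epsilon^{-2}\ln(4|\mathcal G|)\rceil=\tilde O(\epsilon^{-2})$$
neurons independently with probabilities $|a_i|$, and give each the weight $\mathrm{sign}(a_i)/N$. Each signed ReLU lies in $[-2,2]$. By Hoeffding's inequality, the error at a grid point exceeds $\epsilon/5$ with probability at most $2e^{-N\epsilon^2/200}\le1/(2|\mathcal G|)$. Fix a sample that works on all of $\mathcal G$. Since $N\ge M$, we can apply Lemma 3.2 and split every ReLU as in (1).

Fourth, the signed boundary terms contribute an average of $N$ functions bounded by $\eta$. Replace it by the average of $\lceil\eta^2N\rceil$ independent samples of them. The error at a grid point exceeds $\epsilon/5$ with probability at most $2e^{-N\epsilon^2/50}$. Again some sample works on all of $\mathcal G$.

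Fifth, combine the shared parts into at most $M$ weights, each of absolute value at most $M$. Round them to multiples of $\epsilon/(5M)$.

The network always evaluates the shared features and the sampled boundary terms. It evaluates outlier terms only for the neurons listed by Lemma 4.2, since all other outlier terms are zero. After the initial projection, the number of operations is
$$\tilde O\big(M+\eta^2N+N4^{-n}\big)=\tilde O(\epsilon^{-2+2\delta})\le\epsilon^{-2+\delta}.$$
The storage is $\tilde O(MN)\le\epsilon^{-2-\gamma}$.

Neurons, keys, rounded weights and indices come from fixed sets of size $(1/\epsilon)^{O_k(1)}$. The only other data that depend on $f$ are the router's hyperplanes (Appendix B.3). These matter only through their signs on a fixed set of $e^{O_k(n)}$ vectors in dimension $mn+2$. There are $e^{O_k(n^2)}$ such sign patterns, so each hyperplane can be named by $O_k(n^2)$ bits from a fixed list. ∎

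### A.3 Proof of the Lower Bound for Local Routing

*Proof of Theorem 4.3.* As in [1], we use a counting argument. Let
$$R=\big\lfloor(\sigma^2/(340k\epsilon))^{2/(k+4)}\big\rfloor\ge1.$$
For $\xi\in\{1,\dots,R\}^k$, let $u_\xi(x)=\cos(2\pi\langle\xi,x\rangle/\sigma)$. On the cube, these functions are orthogonal and have mean square $1/2$.

Write $u_\xi=\cos(\nu y)$, where $y=\langle\xi,x\rangle/\|\xi\|\in[-1,1]$ and $\nu=2\pi\|\xi\|/\sigma\ge1$. Taylor's formula gives
$$\cos(\nu y)=\frac{\mathrm{ReLU}(1+y)+\mathrm{ReLU}(1-y)}2-\nu^2\!\int_0^1\cos(\nu b)\big(\mathrm{ReLU}(y-b)+\mathrm{ReLU}(-y-b)\big)\,db.$$
The total weight is at most $3\nu^2\le V$, where $V=120kR^2/\sigma^2$. Hence, for every sign vector $\chi$,
$$f_\chi=\frac1{VR^k}\sum_\xi\chi_\xi u_\xi\in\mathcal F_k.$$

By the Gilbert–Varshamov bound, there are at least $e^{R^k/8}$ sign vectors that pairwise differ in at least $R^k/4$ places. On the cube, the corresponding functions have pairwise root mean square distance at least $1/(\sqrt2\,VR^{k/2})>2\epsilon$. Their approximations must therefore be distinct on the cube.

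On the other hand, the scheme produces at most $2^s$ functions on the cube. To see this, reveal the stored bits one at a time. At each step, run the procedure on every input of the cube until it stops or requests an unrevealed bit. Then reveal the requested bit of smallest index. Every revealed bit is read on some input in the cube, so this process ends within $s$ steps. It is a binary decision tree of depth at most $s$ whose leaf determines $g$ on the cube. We conclude that $s\ge R^k/8$. ∎

## B Proofs of the Lemmas

### B.1 The Hash and the Keys

Let $S=\mathrm{diag}(2^{n-1},\frac12,\dots,\frac12)$, so that $\det S=1$ and $\|S^{-1}\|=2$. The next lemma is a smoothing estimate in the style of [18, 20].

**Lemma B.1.** *Let $\psi$ be the density of $\mathcal N(0,Q^2)$, or of a sum of three independent uniform variables on $[-Q/2,Q/2]$. For every $y\in\mathbb R^n$,*
$$\Big|\det(\Lambda)\sum_{v\in\Lambda}\prod_j\psi\big((Sv)_j-y_j\big)-1\Big|\le2^{-n}.$$

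*Proof.* The Fourier transform $\hat\psi(u)$ is $e^{-2\pi^2Q^2u^2}$ or $(\sin(\pi Qu)/(\pi Qu))^3$. In both cases, $|\hat\psi(u)|\le\min(1,|Qu|^{-3})$. By Poisson summation, it suffices to bound $\sum_\xi\prod_j|\hat\psi(\xi_j)|$ over nonzero $\xi\in S^{-1}\Lambda^*$. This lattice also satisfies (L3), because $S$ is diagonal with determinant one.

Assign to $\xi$ the type $r\in\mathbb Z_{\ge0}^n$, where $r_j$ is the least nonnegative integer with $|Q\xi_j|\le2^{r_j}$. Write $|r|=\sum_jr_j$. A vector of type $r$ contributes at most $8^{n-|r|}$.

The vectors of type $r$ lie in a union of $2^{|r|+n}$ cubes of side $1/Q$. By (L3), each such cube contains at most one lattice point. Also by (L3), a nonzero vector of type $r$ exists only if $2^{|r|}\ge64^n$. The sum is therefore at most
$$16^n\sum_{r:\,2^{|r|}\ge64^n}4^{-|r|}\le16^n\,64^{-n}\sum_r2^{-|r|}=2^{-n}.\qquad∎$$

*Proof of Lemma 2.1.* Let $u'$ be the multiple of $2^{-n}$ nearest to $u$. Apply Lemma B.1 with the compactly supported density and $y=S(u'e_1)$. The sum is positive, so some $v\in\Lambda$ has $\|S(v-u'e_1)\|_\infty\le3Q/2$. This means that $|v_1-u'|\le3Q2^{-n}$ and that $|v_j|\le3Q$ for $j\ge2$. Then $|v_1|\le3Q$ as well, and we set $h(u)=v$. ∎

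By Cauchy–Schwarz, any key with $\|W_i\|\le7Q\sqrt{mn}$ satisfies
$$\|z_i(x)\|\le3Q\sqrt m\,\|W_i\|\le21Q^2m\sqrt n,\qquad\text{so}\qquad\tau_i(x)\le3.5\sqrt m.\tag{2}$$

*Proof of Lemma 3.2.* We use the following fact. If $Y\in\mathbb R^p$ satisfies $\mathbb E\,e^{\langle\theta,Y\rangle}\le2e^{\kappa\|\theta\|^2/2}$ for all $\theta$, then
$$\mathbb E\,e^{\|Y\|^2/(4\kappa)}\le2\cdot2^{p/2}.\tag{3}$$
This follows by averaging over $\theta\sim\mathcal N(0,I/(2\kappa))$.

Fix one neuron, drop the index $i$, and put $\omega=(w,b)$, so that $\|\omega\|\le\sqrt2$. Independently for $l=1,\dots,m$, draw $W_l\in\Lambda$ with probability proportional to $e^{-\|G_l\|^2/(2Q^2)}$, where $G_l=S(W_l-\omega_le_1)$. Complete the square, and apply Lemma B.1 to both the numerator and the normalizing sum. This gives
$$\mathbb E\,e^{\langle\theta,G_l\rangle}\le\frac{1+2^{-n}}{1-2^{-n}}\,e^{Q^2\|\theta\|^2/2}.$$
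Since $n\ge4$ and $2^n\ge4m$, the product of the $m$ prefactors is at most 2. Hence $G=(G_1,\dots,G_m)$ satisfies (3) with $\kappa=Q^2$ and $p=mn$. By Markov's inequality, the event $\mathcal E=\{\|G\|\le3Q\sqrt{mn}\}$ has probability at least $1/2$.

On $\mathcal E$, we have $\|W\|\le2\|G\|+\sqrt2\le7Q\sqrt{mn}$. Moreover, the first coordinates of $W_1,\dots,W_m$ form a vector within $6Q\sqrt{mn}\,2^{-n}$ of $\omega$. With Lemma 2.1, this gives for every $x$
$$|z(x)_1-\ell(x)|\le6Q\sqrt{mn}\,2^{-n}\cdot3Q\sqrt m+\sqrt2\cdot4Q\sqrt m\,2^{-n}\le19Q^2m\sqrt n\,2^{-n}\le\eta.$$
So part 1 holds on $\mathcal E$.

For part 2, fix $x$ and let $\zeta=\sum_l(W_l-\omega_le_1)\circ X_l$. Then $\langle\theta,\zeta\rangle=\sum_l\langle S^{-1}(\theta\circ X_l),G_l\rangle$, and $\|S^{-1}(\theta\circ X_l)\|\le6Q\|\theta\|$. Thus $\zeta$ satisfies (3) with $\kappa=36Q^4m$ and $p=n$. Also $\|z-\zeta\|\le3\sqrt2\,Q\sqrt m\le\sqrt\kappa$. Therefore
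$$n\tau=\frac{\sqrt n\,\|z\|}{\sqrt\kappa}\le\sqrt n+\frac{\sqrt n\,\|\zeta\|}{\sqrt\kappa}\le2n+\frac{\|\zeta\|^2}{4\kappa}.$$
It follows that $\mathbb E[e^{n\tau}\mid\mathcal E]\le4\cdot2^{n/2}e^{2n}\le e^{3n}$.

Now draw the $N$ keys independently, each conditioned on its event $\mathcal E$. By (2), the variables $e^{n\tau_i(x)}$ lie in $[0,e^{3.5n\sqrt m}]$. By Hoeffding's inequality, their average exceeds $e^{3n}+1$ with probability at most $\exp(-2Ne^{-7n\sqrt m})$. Since $N\ge M$, this is less than $2^{-(n+2)k}$. A union bound over the values of $X(x)$ completes the proof. ∎

### B.2 The Shared Expert

*Proof of Lemma 3.3.* Let $\rho=294Q^2\sqrt m$ and $Z=\{v\in\Lambda:\|v\|\le\rho\sqrt n\}$. By (L1), the score of every non-outlier lies in $Z$. By (L2) and a volume argument, $|Z|\le(2\rho+1)^n$. Distinct $v,v'\in Z$ satisfy $\|v-v'\|^2/n\in[1,4\rho^2]$.

Let $J=\lceil\rho\ln(4(2\rho+1)^n)\rceil$, so that $n\le J=O(n\sqrt k\log k)$. With $T_J$ the Chebyshev polynomial of degree $J$, define
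$$q(u)=T_J\!\left(\frac{4\rho^2+1-2u}{4\rho^2-1}\right)\Big/\,T_J\!\left(\frac{4\rho^2+1}{4\rho^2-1}\right).$$
The denominator is at least $\frac12\big(\frac{2\rho+1}{2\rho-1}\big)^J\ge\frac12e^{J/\rho}$. Hence $q(0)=1$, and $|q|\le1/(2|Z|)$ on $[1,4\rho^2]$.

The matrix $\big(q(\|v-v'\|^2/n)\big)_{v,v'\in Z}$ is thus the identity plus a matrix whose absolute row sums are at most $1/2$. It is invertible, and its inverse has absolute row sums at most 2. So there are coefficients $|c_v|\le2$ such that
$$P(y)=\sum_{v\in Z}c_v\,q\big(\|y-v\|^2/n\big)$$
equals $\mathbf 1[y_1>0]$ for every $y\in Z$. This proves part 1.

For a fixed key, the score is linear in the $mn$ entries of $X/(3Q)$, which lie in $[-1,1]$. Hence $P(z_i)$ is a polynomial of degree at most $2J$ in these entries. The shared features are all monomials of degree at most $2J$, each multiplied by one of $1,x_1,\dots,x_k$. Their number is
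$$m\binom{mn+2J}{2J}\le m\,\big(e(m+1)\big)^{2J}\le M.$$
Each nonconstant feature is obtained from an earlier one by a single multiplication.

To bound the coefficients, write $q(u)=\prod_{j=1}^J(1-u/u_j)$, where all roots satisfy $u_j\ge1$. As a polynomial in the entries of $X/(3Q)$, the quantity $\|z_i-v\|^2/n$ has absolute coefficient sum at most $(21Q^2m+\rho)^2=O(k^2)$. The absolute coefficient sum is submultiplicative. For $P(z_i)\ell_i$, it is therefore at most $\sqrt{2m}\cdot2|Z|\cdot(O(k^2))^J\le M$. This proves part 2.

By (2) and (L2), all scores lie in a fixed set of at most $(42Q^2m+1)^n\le M$ lattice points, whose first coordinates are distinct. Tabulate $P$ on this set, sorted by first coordinate. Computing the score and performing a binary search take $O(kn)$ operations. This proves part 3. ∎

### B.3 The Router

*Proof of Lemma 4.2.* If $m\le196$, then (2) shows that there are no outliers. So assume $m>196$.

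Let $\Theta$ be a $\frac12$-net of the unit sphere of $\mathbb R^n$ with $|\Theta|\le5^n$. Following [22], define unit vectors in $\mathbb R^{mn+2}$ by
$$U_i=\Big(\frac{W_i}{7Q\sqrt{mn}},\ *,\ 0\Big),\qquad V_{x,\theta}=\Big(\frac{(\theta\circ X_l(x))_{l\le m}}{3Q\sqrt m},\ 0,\ *\Big),$$
where each $*$ is the nonnegative number that makes the norm one. Their inner product is
$$\beta_i=\frac{\langle\theta,z_i(x)\rangle}{21Q^2m\sqrt n},\qquad\text{so}\qquad|\beta_i|\le\frac{\tau_i(x)}{3.5\sqrt m}.$$
If $i$ is an outlier, then some $\theta\in\Theta$ has $\langle\theta,z_i\rangle\ge\|z_i\|/2$. For this $\theta$, we have $\beta_i\ge7/\sqrt m$.

A random hyperplane puts two unit vectors with inner product $\beta$ on the same side with probability $p(\beta)=\frac12+\frac1\pi\arcsin\beta$ [21]. We have $p(\beta)\le\frac12e^{|\beta|}$ on $[-1,1]$, and $p(\beta)\ge\frac12e^{\beta/3}$ on $[0,1]$.

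A *table* groups the vectors $U_i$ by their signs on $r=\lfloor3.5n\sqrt m\rfloor\ge3n\sqrt m$ independent hyperplanes. It also stores the size of each bucket. A *block* consists of $L=\lceil2^re^{-7n}\rceil$ independent tables. Since $m>196$, we have $2^r\ge e^{7n}$, and so $L\le2^{r+1}e^{-7n}$.

Fix $x$ and $\theta$, and look up $V_{x,\theta}$ in every table of a block. By Lemma 3.2, the expected total size of these buckets is at most
$$L\,2^{-r}\sum_ie^{r|\beta_i|}\le2e^{-7n}\sum_ie^{n\tau_i(x)}\le2Ne^{-3n}.$$
We scan the buckets only if their total size is at most $20Ne^{-3n}$. By Markov's inequality, this happens with probability at least $0.9$.

An outlier with $\beta_i\ge7/\sqrt m$ collides with $V_{x,\theta}$ in a given table with probability at least $2^{-r}e^{7n}$. It therefore appears in the block's buckets with probability at least $1-1/e$. Altogether, the block finds it with probability greater than $1/2$.

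Use $B=(n+2)k+\lceil\log_2N\rceil+1=O(k\log N)$ independent blocks, and query each of them with every $\theta\in\Theta$. There are at most $2^{(n+2)k}N$ pairs of a hash value and a neuron. By a union bound, some choice of hyperplanes finds every outlier at every input. We test each candidate by computing its score, and we discard repeats.

Since $5^nLr\le M$ and $5e^{-3}\le1/4$, the number of operations is
$$O\big(B\,5^n\,mn\,(Lr+Ne^{-3n})\big)=O\big(k^2\log^2N\cdot(M+N4^{-n})\big).$$
The storage is $O(BL(N+2^r+rmn))=O(kMN\log N)$. ∎
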